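# From Beat Path to River: An Axiomatic Classification of Tree Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The River method justifies its winner by a tree of majority defeats. We ask which other voting rules can do so. A *tree rule* selects maximal forests of the margin graph and elects their roots. We impose four axioms on the selected forests: neutrality, homogeneity, responsiveness, and independence of leaves. Every tree rule satisfying them has a unique exponent $p\in[-\infty,\infty]$ such that, on profiles without zero margins, it selects only trees that maximize the $p$-th power mean of their margins. Every exponent occurs. On uniquely weighted profiles, $p=\infty$ is River and $p=-\infty$ is Schulze's Beat Path method. On these profiles, River and Beat Path are the only rules in the class that use just the order of the margins, and River is the only one that is independent of quasi-Pareto-dominated alternatives. Independence of Pareto-dominated alternatives forces $p\ge1$, and each finite $p\geq 1$ yields a rule that has this property on all profiles.

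## 1 Introduction

When pairwise majorities form cycles, a voting rule has to overrule some of them, and it owes the overruled majorities an explanation. A standard explanation is *immunity*: each defeat of the winner is answered by a path of defeats, all at least as strong, from the winner to the challenger. Split Cycle [10] elects all immune alternatives. Ranked Pairs [16] and Beat Path [15] choose among them.

Döring, Brill and Heitzig [4] study a further refinement, *River*, which Heitzig proposed in 2004. They give two main arguments for it. First, River certifies its winner by a spanning tree, so each loser is assigned exactly one defeat as the reason for losing. Second, on uniquely weighted profiles or with a suitable tiebreaker, River is independent of Pareto-dominated alternatives (IPDA) and even of quasi-Pareto-dominated alternatives (IQDA). The other three methods violate IPDA. Döring, Malanowski and Neubert [5] have since shown that the set of River winners over all tiebreakers can be computed in polynomial time.

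These results leave open whether River is forced by its advantages or is one of many rules that share them. Split Cycle has an axiomatic characterization, due to Ding, Holliday and Pacuit [3], who treat it as a rule that outputs a set of defeats. We know of no characterization of River. Other rules based on trees do exist. Gori [9] studies the roots of maximum-weight arborescences as a solution for weighted digraphs, and we recall an informal proposal of this idea by Warren D. Smith under the name "maxtree".

### Our contribution

We classify the rules that select a tree of defeats and satisfy four axioms. As in [3], the axioms concern the selected defeats and not only the winner. Two of them are neutrality and homogeneity. The third says that a selected tree becomes the unique choice when its defeats grow and all other defeats shrink. The fourth says that removing a leaf does not upset the rest of the tree.

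On profiles without zero margins, and up to the resolution of ties, these axioms leave one degree of freedom: the rule maximizes a power mean of the margins in the tree (Theorem 4.2). On uniquely weighted profiles, the two ends of this family are Beat Path and River. We deduce three statements about rules satisfying the four axioms.

- A rule that uses only the order of the margins is River or Beat Path on uniquely weighted profiles (Theorem 4.6).
- IPDA fails for every exponent $p<1$ and is attainable on all profiles for every finite $p\ge1$ (Theorem 4.7).
- On uniquely weighted profiles, IQDA characterizes River (Theorem 4.8).

Results of this shape are familiar from welfare economics. There, separable orderings of utility vectors lead to leximin and leximax [1], or to power means [14]. Those theorems assume an ordering and assume separability. Our axioms provide neither, and they include no continuity condition. Both the ordering and its additive form are derived from the need to choose some tree in every margin graph. The proof borrows Hölder's counting construction from measurement theory (see [11]) and the reweighting step of Edmonds' algorithm [7].

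Section 2 fixes notation, Section 3 defines the family, and Section 4 contains the characterization. The propositions marked (⋆) are proved in the appendix.

## 2 Preliminaries

A *profile* $\mathbf P$ is a list of $n\ge1$ linear orders on a finite nonempty set $A$ of alternatives, taken from an infinite universe. We write $\mathbf P_{-x}$ for its restriction to $A\setminus\{x\}$ and $k\mathbf P$ for $k$ copies of it. The *margin* $m(x,y)$ is the number of voters who rank $x$ above $y$ minus the number who rank $y$ above $x$.

The *margin graph* $\mathcal M_{\mathbf P}$ has an edge $(x,y)$ of weight $m(x,y)$, called a *defeat*, whenever $m(x,y)>0$. In contrast to [4], zero margins give no edge. A profile is *zero-free* if $m(x,y)\neq0$ for all $x\ne y$, as is the case whenever $n$ is odd. It is *uniquely weighted* if, in addition, all defeats have different margins.

### 2.1 Forests and Diagrams

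A *graph* is a finite directed multigraph without loops, with positive real edge weights $w$. It is *simple* if any two vertices are joined by at most one edge, counting both directions. It is *semicomplete* if any two vertices are joined by at least one edge. By Debord's theorem [2], every simple graph with even integer weights is a margin graph.

A *forest* is a set of edges that has no directed cycle and at most one edge into each vertex. Its *roots* are the vertices it does not enter, and its *leaves* are the vertices it does not leave. The *descendants* of $v$ are the vertices reachable from $v$ in the forest, including $v$ itself. A *tree* is a forest with exactly one root, so trees are always spanning.

A *diagram* is an inclusion-maximal forest. Every edge into a root of a diagram comes from a descendant of that root. Hence the diagrams of a semicomplete graph are exactly its trees.

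**Definition 2.1.** Let $T$ be a diagram of $G$. A *$T$-improvement* of $G$ arises by weakly raising the weights in $T$ and weakly lowering or deleting the other edges. It is *strict* if every edge of $T$ is strictly raised and every other edge is strictly lowered or deleted.

The *contraction* $G/e$ of an edge $e=(u,v)$ is formed by deleting all edges into $v$ and all edges from $v$ to $u$, and then merging $v$ into $u$. Its trees are the sets $T-e$, where $T$ is a tree of $G$ containing $e$. Contraction preserves semicompleteness.

### 2.2 Social Choice Functions

The *strength* of a path is its smallest weight. An alternative $x$ is *immune* if for each defeat $(y,x)$ there is a path from $x$ to $y$ of strength at least $m(y,x)$. It is a *Beat Path winner* if for each path from some $y$ to $x$ there is a path from $x$ to $y$ that is at least as strong.

A *tiebreaker* lists all edges in an order of nonincreasing weight. *River* goes through such a list and keeps an edge whenever the kept edges remain a forest. The root wins. On uniquely weighted profiles, Beat Path and River each have a single winner [4, 15].

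## 3 The Power Rules

**Definition 3.1.** A *tree rule* $F$ assigns to every profile $\mathbf P$ a nonempty set $F(\mathbf P)$ of diagrams of $\mathcal M_{\mathbf P}$. Its *winners* are the roots of these diagrams.

For real $p\neq0$ let $\varphi_p(t)=t^p/p$, and let $\varphi_0(t)=\log t$. Each $\varphi_p$ is continuous and strictly increasing on $(0,\infty)$. Its infimum $L_p$ equals $0$ for $p>0$ and $-\infty$ for $p\le0$.

**Definition 3.2.** Let $p\in[-\infty,\infty]$.

1. For finite $p$, an edge $e$ has score $\varphi_p(w(e))$. For infinite $p$, fix a tiebreaker. Its $i$-th edge has score $2^{-i}$ if $p=\infty$ and $-2^{i}$ if $p=-\infty$.
2. The score $s(T)$ of a forest is the sum of its edge scores.
3. If $p>0$, all forests compete. If $p\le0$, only the forests with the most edges compete.

A competing forest is *$p$-optimal* if its score is maximal, for some tiebreaker when $p$ is infinite. The *power rule* $F_p$ selects all $p$-optimal forests of $\mathcal M_{\mathbf P}$.

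Optimal forests are maximal, so $F_p$ is a tree rule. On zero-free profiles and for finite $p$, it selects the trees whose margins have the largest $p$-th power mean. For infinite $p$, the comparison is lexicographic. A forest $T$ beats a competitor $S$ for $p=\infty$ if the first edge of $T\triangle S$ lies in $T$, and for $p=-\infty$ if the last edge of $T\triangle S$ lies in $S$.

**Proposition 3.3.** *On uniquely weighted profiles, $F_\infty$ selects the River diagram and $F_{-\infty}$ elects the Beat Path winner.*

*Proof.* The greedy procedure builds the lexicographically first forest, which proves the first claim.

Let $T$ be the $(-\infty)$-optimal tree and $r$ its root. Suppose some $u$ has a path to $r$ of strength $t$, while all paths from $r$ to $u$ are weaker. Let $e$ be the last edge lighter than $t$ on the path from $r$ to $u$ in $T$, and let $v$ be its head. The set $X$ of vertices reachable from $v$ along edges of weight at least $t$ contains $r$.

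Replace the edges of $T$ with heads in $X$ by a tree on $X$ that has root $v$ and weights at least $t$. The result is a tree that omits $e$, and all its new edges are heavier than $e$. It therefore beats $T$, a contradiction. ∎

The second claim is a tree version of the description of Beat Path by iterated Schwartz sets (see [8]).

**Example 1.** For rational $4<t<10$, take a profile whose margins are proportional to the following weights.

| $(a,b)$ | $(b,c)$ | $(c,a)$ | $(d,c)$ | $(a,d)$ | $(b,d)$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $12$ | $10$ | $t$ | $t$ | $4$ | $2$ |

The only tree with root $d$ has weights $12,t,t$. The best of the other trees has root $a$ and weights $12,10,4$. Let $M_p$ be the $p$-th power mean of $4$ and $10$, which increases strictly from $M_{-\infty}=4$ to $M_\infty=10$. Then $F_p$ elects only $d$ if $t>M_p$, and only $a$ if $t<M_p$. So any two power rules elect different unique winners on some zero-free profile.

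## 4 Axiomatic Characterization

**Definition 4.1.** A tree rule $F$ is *coherent* if it satisfies the following four axioms.

- *Neutrality.* Renaming the alternatives by a bijection renames the selected diagrams accordingly.
- *Homogeneity.* $F(k\mathbf P)=F(\mathbf P)$ for all integers $k\ge1$.
- *Responsiveness.* If $T\in F(\mathbf P)$ and $\mathcal M_{\mathbf P'}$ is a strict $T$-improvement of $\mathcal M_{\mathbf P}$, then $F(\mathbf P')=\{T\}$.
- *Independence of leaves.* If $T\in F(\mathbf P)$, $|A|\ge2$, and $x$ is a leaf of $T$, then $T-x\in F(\mathbf P_{-x})$.

Responsiveness adapts the conditions of May [13] and Maskin [12] to certificates. If every majority that the certificate relies on grows, and every other majority shrinks, then the certificate stands. The two electorates may differ. Independence of leaves says that an alternative that is not cited against anyone can withdraw without effect.

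**Theorem 4.2.** *Every power rule is coherent. Conversely, for every coherent tree rule $F$ there is exactly one $p\in[-\infty,\infty]$ such that $F(\mathbf P)\subseteq F_p(\mathbf P)$ for all zero-free profiles $\mathbf P$.*

We call $p$ the *exponent* of $F$. On zero-free profiles with a unique optimal tree, the inclusion is an equality. Table 1 summarizes the family.

| | $p=-\infty$ (Beat Path) | $-\infty<p<1$ | $1\le p<\infty$ | $p=\infty$ (River) |
|:--|:-:|:-:|:-:|:-:|
| Coherent | ✓ | ✓ | ✓ | ✓ |
| Immune winners | ✓ | ✓ | ✓ | ✓ |
| Ordinal | ✓ | ✗ | ✗ | ✓ |
| IPDA | ✗ | ✗ | ✓ | ✓° |
| IQDA | ✗ | ✗ | ✗ | ✓° |

**Table 1.** Properties of $F_p$. The entries marked ° hold on uniquely weighted profiles and are due to [4].

### 4.1 Proof of the Characterization

Fix a coherent tree rule $F$. The first step extends $F$ to graphs with parallel and opposite edges, where selected edges can be contracted.

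**Proposition 4.3 (⋆).** *One can declare certain diagrams of each graph admissible so that every $T\in F(\mathbf P)$ is admissible in $\mathcal M_{\mathbf P}$ and the following hold.*

- **(A1)** *Every graph has an admissible diagram. Admissibility is preserved by isomorphisms, by scaling all weights, and by taking positive limits of weightings on a fixed edge set.*
- **(A2)** *An admissible diagram $T$ is admissible in every $T$-improvement. It is the only admissible diagram in every strict $T$-improvement.*
- **(A3)** *If $T$ is admissible in $G$ and $e\in T$, then $T-e$ is admissible in $G/e$.*

The proof also shows that every winner of $F$ is immune, on all profiles (Lemma A.2).

The second step isolates the basic trade-off that a tree rule faces. For intervals $I=[\alpha,\alpha']$ and $J=[\beta,\beta']$ with $0<\alpha<\alpha'$ and $0<\beta<\beta'$, let $Q(I,J)$ be the graph on $\{r,a,b\}$ with the four edges
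$$w(r,a)=\alpha,\qquad w(b,a)=\alpha',\qquad w(r,b)=\beta,\qquad w(a,b)=\beta'.$$
Only one of $a$ and $b$ can be assigned its heavier defeat. Write $I\succeq J$ if the path $r\to b\to a$ is admissible, and write $I\succ J$ if $J\succeq I$ fails.

**Proposition 4.4 (⋆).** *There is $p\in[-\infty,\infty]$ such that the following holds for all such $I$ and $J$.*

- *If $p$ is finite, then $I\succeq J$ if and only if $\varphi_p(\alpha')-\varphi_p(\alpha)\ge\varphi_p(\beta')-\varphi_p(\beta)$.*
- *If $p=\infty$, then $\alpha'>\beta'$ implies $I\succ J$.*
- *If $p=-\infty$, then $\alpha<\beta$ implies $I\succ J$.*

The third step shows that this one trade-off determines the rule.

**Proposition 4.5 (⋆).** *For this $p$, every admissible tree of a semicomplete graph is $p$-optimal.*

*Proof of Theorem 4.2.* Margin graphs of zero-free profiles are semicomplete, so the three propositions show that an exponent exists. It is unique by Example 1.

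It remains to check that $F_p$ is coherent. Neutrality is clear. Scaling the margins preserves all comparisons between competing forests, which gives homogeneity.

Let $x$ be a leaf of an optimal forest $T$. Suppose some forest on $A\setminus\{x\}$ is better than $T-x$, where for $p\le0$ having more edges counts as better and for infinite $p$ we restrict the tiebreaker. Adding the edge of $T$ into $x$, if there is one, gives a forest better than $T$. This contradiction proves independence of leaves.

Finally, pass to a strict $T$-improvement and let $S\ne T$ compete there. Then $S$ also competed before, and $T\setminus S\neq\emptyset$ by maximality. For finite $p$, the difference $s(T)-s(S)$ was nonnegative and has strictly increased. For $p=\infty$, the formerly first edge of $T\triangle S$ lies in $T$ and is now heavier than every edge of $S\setminus T$. For $p=-\infty$, the formerly last edge of $T\triangle S$ lies in $S$ and is now lighter than every edge of $T\setminus S$. In each case $T$ now beats $S$, whatever the tiebreaker. ∎

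None of the four axioms can be dropped. Each of the following rules violates only the axiom named, and has no exponent.

- *Neutrality:* maximize the total margin, counting the victories of one fixed alternative twice.
- *Homogeneity:* maximize $\sum_{e\in T}1.01^{m(e)}$.
- *Responsiveness:* select all diagrams.
- *Independence of leaves:* use $F_\infty$ when $|A|=4$ and $F_{-\infty}$ otherwise.

### 4.2 Ordinal Rules

A tree rule is *ordinal* if its winners on zero-free profiles depend only on the set of defeats and on the weak order of their margins. Both $F_\infty$ and $F_{-\infty}$ are ordinal.

**Theorem 4.6.** *A coherent ordinal tree rule either elects the River winner on all uniquely weighted profiles, or elects the Beat Path winner on all of them.*

*Proof.* In Example 1, the order of the margins does not depend on $t$. If the exponent $p$ were finite, then $4<M_p<10$, and the winner would depend on $t$. So $p=\pm\infty$, and Proposition 3.3 applies. ∎

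### 4.3 Independence of Pareto-Dominated Alternatives

We use the definitions of [4]. An alternative $y$ *Pareto-dominates* $x$ if $m(y,x)=n$. It *quasi-Pareto-dominates* $x$ if $m(y,x)>0$ and, for all $z\notin\{x,y\}$, both $m(y,z)\ge m(x,z)$ and $m(y,x)\ge|m(x,z)|$. IPDA and IQDA require that $\mathbf P$ and $\mathbf P_{-x}$ have the same winners whenever $x$ is dominated in the respective sense. IPDA goes back to Fishburn [6].

**Theorem 4.7.** *Under every coherent tree rule with exponent $p<1$, adding one Pareto-dominated alternative can turn a Condorcet loser into the unique winner. For $1\le p<\infty$, the rule $F_p$ satisfies IPDA on all profiles.*

*Proof.* Let $\mathbf P$ consist of one ballot $abcyxz$ and $k$ copies each of
$$abcyzx,\qquad zbcyxa,\qquad zcyxab,\qquad yxabcz.$$
This profile is zero-free, and $y$ Pareto-dominates $x$. Each of $a,b,c,y$ defeats $z$ with margin $1$. So $z$ is the Condorcet loser of $\mathbf P_{-x}$ and is the root of no tree there.

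Divide all margins by $k$ and let $k\to\infty$. The five weights on the path $z\to x\to a\to b\to c\to y$ tend to $2$. The weight of $(y,x)$ tends to $4$, and no other limit exceeds $2$. Every tree with a root other than $z$ contains an edge of weight $1/k$. For finite $p<1$ we have
$$L_p+\varphi_p(4)+3\varphi_p(2)<5\varphi_p(2),$$
so for large $k$ all optimal trees have root $z$. The same holds for $p=-\infty$, by comparing lightest edges.

Now let $1\le p<\infty$, and let $y$ Pareto-dominate $x$ in an arbitrary profile. Extend $\varphi_p$ by $0$ to nonpositive arguments, which gives a convex nondecreasing function. We may temporarily use pairs of nonpositive margin as edges, since discarding them preserves the score and keeps every root a root.

Let $T$ be optimal. Then $x$ is not a root. Otherwise $T$ contains a path from $x$ to $y$. Some edge on this path is not unanimous, and exchanging it for $(y,x)$ raises the score. Let $z$ be the parent of $x$.

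Move to $y$ every child $c$ of $x$ that does not have $y$ as a descendant. This does not lower the score, because $m(y,c)\ge m(x,c)$. If $x$ is now a leaf, replace $(z,x)$ by $(y,x)$. Otherwise one child $c$ remains, and we replace $(z,x),(x,c)$ by $(z,c),(y,x)$. Transitivity of the ballots gives $m(z,c)\ge m(z,x)+m(x,c)-n$, so by convexity
$$\varphi_p(m(z,c))+\varphi_p(n)\ \ge\ \varphi_p(m(z,x))+\varphi_p(m(x,c)).$$

We obtain an optimal forest in which $x$ is a leaf with parent $y$ and all roots of $T$ are still roots. Conversely, $(y,x)$ can be added to every forest of $\mathcal M_{\mathbf P_{-x}}$. Hence the two optimal scores differ by exactly $\varphi_p(n)$, and the two profiles have the same winners. ∎

**Theorem 4.8.** *A coherent tree rule satisfies IQDA on uniquely weighted profiles if and only if it coincides with River on these profiles.*

*Proof.* River satisfies IQDA on uniquely weighted profiles [4]. For the converse, let $k$ be large and even. Take a profile in which the defeats
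$$(a,b),\ (b,c),\ (c,y),\ (c,x),\ (z,x),\ (x,a),\ (y,a),\ (y,x)$$
have margins $k+2,k+4,\dots,k+16$ in this order, and the defeats
$$(a,c),\ (b,y),\ (b,x),\ (a,z),\ (b,z),\ (c,z),\ (y,z)$$
have margins $2,4,\dots,14$ in this order. This profile is uniquely weighted, and $y$ quasi-Pareto-dominates $x$. Without $x$, the alternative $z$ is a Condorcet loser and does not win.

Divide all margins by $k$. The weights on $z\to x\to a\to b\to c\to y$ tend to $1$, which is the largest limit of any weight. Every tree with another root contains an edge whose weight tends to $0$. So if the exponent is less than $\infty$, then $z$ is the unique winner for large $k$, and IQDA fails. ∎

## 5 Discussion

River and Beat Path are defined by very different procedures, but on uniquely weighted profiles they are the two ends of one axiomatically determined family. River insists on the strongest defeats, while Beat Path avoids relying on the weakest. Within the family, resistance to dominated alternatives increases with the exponent. It is absent below $p=1$, covers Pareto domination from $p=1$ on, and covers quasi-Pareto domination only at River.

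The restriction to zero-free profiles in Theorem 4.2 is necessary. If we let only the forests with the most edges compete for $p=\infty$, we obtain another coherent rule. It agrees with $F_\infty$ on zero-free profiles, but selects a different diagram once the two edges into $d$ are deleted in Example 1.

Two questions remain open. One is whether a similar theorem holds for axioms that mention only the winners. The other is what happens when arbitrary acyclic sets of defeats may be selected, a setting that includes Ranked Pairs.

# Appendix

Throughout, $F$ is a coherent tree rule. Appendices A, B and C prove Propositions 4.3, 4.4 and 4.5, respectively.

## A Extending the Rule to All Graphs

### A.1 Simple Graphs

Call a diagram $T$ of a simple graph $G$ *admissible* if there are profiles $\mathbf P_k$ and positive rationals $\lambda_k$ with the following properties: $\mathcal M_{\mathbf P_k}$ has the same vertices and edges as $G$, the weights of $\lambda_k\mathcal M_{\mathbf P_k}$ converge to those of $G$, and $T\in F(\mathbf P_k)$ for all $k$.

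**Lemma A.1.** *Properties (A1) and (A2) hold for simple graphs. Moreover, an admissible diagram stays admissible when it and the graph are restricted to a nonempty vertex set that is closed under taking parents.*

*Proof.* Admissible diagrams exist by Debord's theorem and the pigeonhole principle. Invariance under scaling and limits follows from the definition, and invariance under isomorphisms follows from neutrality. The restriction property follows by deleting leaves one at a time.

Let $T$ be admissible in $G$, and let $S$ be admissible in a strict $T$-improvement of $G$. Going far enough in the two sequences, we find $T\in F(\mathbf P)$ and $S\in F(\mathbf P')$ such that $\lambda'\mathcal M_{\mathbf P'}$ is a strict $T$-improvement of $\lambda\mathcal M_{\mathbf P}$. After clearing denominators, $\lambda$ and $\lambda'$ are integers. Homogeneity and responsiveness now give $S=T$. Finally, every $T$-improvement is a limit of strict ones. ∎

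**Lemma A.2.** *Let $T$ be admissible in a simple graph, and let $e=(u,r)$ be an edge into a root of $T$. Then the path from $r$ to $u$ in $T$ has strength at least $w(e)$.*

*Proof.* By Lemma A.1, we may assume that the graph is the cycle $C$ formed by this path and $e$. Suppose $w(f)<t<w(e)$ for some $f\in C$. Let $C'$ give weight $t$ to both $e$ and $f$, and a very large weight to all other edges. This is a strict $(C-e)$-improvement, so only $C-e$ is admissible in $C'$.

If all edges have weight $t$, then $C-f$ is admissible by rotational symmetry. But $C'$ is a $(C-f)$-improvement of that graph, a contradiction. ∎

**Lemma A.3.** *Let $T$ be admissible in a simple graph, with $e=(u,v)\in T$, and let $f=(u',v)$ be another edge. Suppose that $u$ and $u'$ descend from the same root $r$, and that $u'$ is not a descendant of $v$. Then $w(e)\ge w(f)$.*

*Proof.* Suppose $w(e)<t<w(f)$. Restrict to $v$ and the vertices on the paths from $r$ to $u$ and $u'$, and delete all edges outside $T+f$. Pass to a strict $T$-improvement $G$ in which $e$ is lighter than $t$ and all other edges, including $f$, are heavier than $t$. Then only $T$ is admissible in $G$.

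Add a new vertex $v'$, an edge $(v,v')$ heavier than $t$, and an edge $(v',r)$ of weight $t$. Let $U$ be admissible in the resulting simple graph. Every cycle uses $(v',r)$, and every vertex other than $r$ has an incoming edge heavier than $t$. By Lemma A.2, the only root of $U$ is $r$, and the path from $r$ to $v'$ in $U$ avoids $e$. So $f\in U$. Deleting the leaf $v'$ gives an admissible diagram of $G$ other than $T$, a contradiction. ∎

### A.2 Expansions

An *expansion* of a graph $H$ is a simple graph on a superset of $V(H)$ whose edges are of two kinds.

- The *frame* is a forest $K$ whose roots are exactly the vertices of $H$. Its edges are heavier than all edges of $H$.
- Each edge $(u,v)$ of $H$ has one *copy* of the same weight. It leads from some descendant of $u$ in $K$ to $v$.

The expansion is *proper* if no copy starts in $V(H)$. Subdividing every edge shows that every graph has a proper expansion. We identify edges with their copies. Then $K\cup T$ is a diagram of the expansion if and only if $T$ is a diagram of $H$.

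Every admissible diagram of an expansion contains the frame. Indeed, the head of a missing frame edge would be a root, and Lemma A.2 would then produce a cycle inside the frame.

A *conflict* consists of the following data:

- two distinct diagrams $T_1,T_2$ of an unweighted multigraph $H$ with edge set $T_1\cup T_2$;
- weightings $w_1,w_2$ of $H$ with $w_2>w_1$ on $T_1\setminus T_2$ and $w_1>w_2$ on $T_2\setminus T_1$;
- for $i=1,2$, an expansion $G_i$ of $(H,w_i)$ with frame $K_i$, in which $K_i\cup T_i$ is admissible.

**Lemma A.4.** *There are no conflicts.*

*Proof.* First, there is no conflict in which $G_1$ and $G_2$ differ only in their weights. In that case, give each edge of $T_1\triangle T_2$ the average of its two weights, and give all other edges a very large weight. The result is a strict improvement for both diagrams, contrary to Lemma A.1.

Now consider any conflict with the least possible number of vertices in $H$. We claim that $T_1\cap T_2=\emptyset$. A common edge $e=(u,v)$ would be the only edge into $v$, and there would be no edge from $v$ to $u$. Moving $e$ into both frames and raising the frame weights would turn $G_1$ and $G_2$ into expansions of $H/e$. This would be a smaller conflict.

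Call a weighting *intermediate* if it lies strictly between $w_1$ and $w_2$ on every edge. We claim:

> (∗) If $K\cup U$ is admissible in an expansion of $H$ with frame $K$ and an intermediate weighting, then $U\in\{T_1,T_2\}$.

Indeed, if $U\ne T_1$, then deleting the edges outside $T_1\cup U$ gives a conflict between $T_1$ and $U$ on the same vertex set. So $U$ is disjoint from $T_1$. Hence $U\subseteq T_2$, and $U=T_2$ by maximality.

Apply (∗) to a proper expansion. That expansion can replace $G_1$ or $G_2$, so we may assume that one of the two is proper. Gluing $G_1$ and $G_2$ along $V(H)$, with their other vertices kept distinct, then gives a simple graph $G$ with two copies of each edge of $H$.

Give the frame edges of $G$ a very large weight, and give all copies intermediate weights. For edges of $T_1$, let the copy in $G_2$ be the heavier one. For edges of $T_2$, let the copy in $G_1$ be the heavier one.

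Let $D$ be admissible in $G$. It contains $K_1\cup K_2$, because $G$ is an expansion of $H$ with all edges doubled. The two copies of an edge $(u,v)$ both start in the frame component of $u$. So if $D$ uses one of them, then their tails descend from the same root and neither is a descendant of $v$. By Lemma A.3, $D$ uses only heavier copies.

Deleting the lighter copies and applying (∗) shows that the copies in $D$ form $T_1$ or $T_2$. By symmetry, say they form $T_1$. They then all lie in $G_2$. Restrict $G$ to $V(G_2)$ and delete the remaining copies from $G_1$. By Lemma A.1, $K_2\cup T_1$ is admissible in $G_2$ with an intermediate weighting. Together with $(G_2,w_2,T_2)$, this is a conflict of the kind excluded in the first paragraph. ∎

*Proof of Proposition 4.3.* Call a diagram $T$ of an arbitrary graph $H$ admissible if $K\cup T$ is admissible in some expansion of $H$ with frame $K$. Every graph has such a diagram.

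Let $T$ be admissible and let $H'$ be a strict $T$-improvement. An admissible diagram $S\ne T$ of $H'$ would give a conflict after the edges outside $T\cup S$ are deleted. So in every expansion of $H'$, the only admissible diagram is the frame together with $T$. Letting $H'$ tend to $H$ shows that the frame together with $T$ is admissible in *every* expansion of $H$.

A simple graph is an expansion of itself, so the two definitions of admissibility agree on simple graphs. Properties (A1) and (A2) now follow from Lemma A.1.

For (A3), let $e=(u,v)\in T$. Delete the other edges into $v$ and all edges from $v$ to $u$; none of them lies in $T$. Take an expansion, move $e$ into its frame, and raise the frame weights. This yields an expansion of the contraction in which the same diagram is admissible. ∎

## B The Trade-off Relation

### B.1 Exchanges

A tree $T$ is *exchange-optimal* if $w(e)\ge w(f)$ whenever $e\in T$ and $T-e+f$ is a tree. In such a tree, if an edge $(u,v)$ is heavier than the tree edge into $v$, then $u$ is a descendant of $v$. A *top edge* is an edge that is strictly heavier than all other edges with the same head.

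**Lemma B.1.**

1. *Admissible trees are exchange-optimal.*
2. *An exchange-optimal tree omits exactly one edge from each cycle of top edges.*
3. *Let $T$ be an admissible tree with $e=(z,v)\in T$. Let $v'\neq v$ be a descendant of $v$, and let $e'$ be the tree edge into $v'$. Suppose there are edges $f=(z,v')$ and $f'=(v',v)$ with $w(f)<w(e')$ and $w(e)<w(f')$. Then*
$$[w(f),w(e')]\succeq[w(e),w(f')].$$

*Proof.* (1) Delete the edges outside $T+f$ and contract $T-e$. Two vertices and the edges $e,f$ remain, and $\{e\}$ is admissible. If the weights were equal, $\{f\}$ would be admissible by symmetry. So $w(f)>w(e)$ would contradict (A2).

(2) If the edge $(u,v)$ of the cycle is omitted, then $u$ is a descendant of $v$. This is trivial if $v$ is the root, and follows from exchange-optimality otherwise. Two or more omitted edges would cut the cycle into disjoint tree paths, possibly single vertices. The first vertex of each path would be an ancestor of the last vertex of the preceding path, and hence a proper ancestor of its first vertex. This cannot hold all the way around the cycle.

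(3) Delete the edges outside $T+f+f'$ and contract $T-e-e'$. The result is the graph $Q$ of the two intervals, with $a=v'$ and $b=v$. ∎

From now on, *intervals* are compact and have positive length. Write $J\Subset I$ if $J$ lies in the interior of $I$. To *cut* an interval into pieces means to divide it into consecutive intervals, listed from left to right.

**Lemma B.2.**

- **(I1)** *The relation $\succeq$ is complete, closed, and invariant under scaling both intervals by the same factor. In particular, $\succ$ is open.*
- **(I2)** *Let $I\succeq J$. If $I\subseteq I'$ and $J'\subseteq J$, then $I'\succeq J'$. If $I\Subset I'$ and $J'\Subset J$, then $I'\succ J'$.*
- **(I3)** *The relation $\succ$ is transitive.*
- **(I4)** *If $I$ and $J$ are cut into pieces $I_1,\dots,I_k$ and $J_1,\dots,J_k$ with $I_i\succ J_i$ for all $i$, then $I\succ J$.*

*Proof.* The tree $\{(r,a),(r,b)\}$ of $Q(I,J)$ is not exchange-optimal, so one of the two paths is admissible. This is completeness. The rest of (I1) and (I2) follows from (A1) and (A2). Note two consequences. First, $J\Subset I$ implies $I\succ J$. Second, $I\succ J$ persists when $I$ grows or $J$ shrinks.

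For (I3), take intervals $I_i=[\alpha_i,\alpha_i']$ with $i\in\mathbb Z/3$. Form the graph with edges $(r,v_i)$ of weight $\alpha_i$ and $(v_{i-1},v_i)$ of weight $\alpha_i'$. By Lemma B.1(2), an admissible tree is a path $r\to v_i\to v_{i+1}\to v_{i-1}$. By Lemma B.1(3), $I_{i-1}\succeq I_i$ for this $i$. So $\succ$ has no cycle of length three.

Now let $I\succ J\succ U$. By openness, $I'\succ J\succ U'$ for some $I'\Subset I$ and $U'\Supset U$. Hence $I'\succeq U'$, and $I\succ U$ by (I2).

For (I4), it suffices to treat $k=2$. Let $[\alpha,\alpha']\succ[\beta,\beta']$ and $[\alpha',\alpha'']\succ[\beta',\beta'']$. Enlarge $[\beta,\beta']$ slightly to get an interval with
$$[\alpha,\alpha']\succ[\gamma,\gamma']\succ[\beta,\beta'].$$
Let $T$ be admissible in the semicomplete graph with the following edges.

| $(r,a)$ | $(c,a)$ | $(b,a)$ | $(r,b)$ | $(c,b)$ | $(a,b)$ | $(r,c)$ | $(b,c)$ |
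|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $\alpha$ | $\alpha'$ | $\alpha''$ | $\beta$ | $\beta'$ | $\beta''$ | $\gamma$ | $\gamma'$ |

By Lemma B.1(2), $T$ contains $(a,b)$ or $(b,a)$.

Suppose $(a,b)\in T$. Contracting it gives $Q([\alpha,\alpha'],[\gamma,\gamma'])$, so $T$ is the path $r\to c\to a\to b$. Lemma B.1(3) with $(z,v,v')=(c,a,b)$ yields $[\beta',\beta'']\succeq[\alpha',\alpha'']$, a contradiction.

So $(b,a)\in T$. Contracting it gives $Q([\beta,\beta'],[\gamma,\gamma'])$, so $(r,b)\in T$. Lemma B.1(3) with $(z,v,v')=(r,b,a)$ yields $[\alpha,\alpha'']\succeq[\beta,\beta'']$.

By openness, the same argument applies after moving $\alpha,\alpha''$ slightly inwards and $\beta,\beta''$ slightly outwards. Then (I2) makes the conclusion strict. ∎

### B.2 Determining the Relation

*Proof of Proposition 4.4.* Take logarithms of all endpoints, so that $\succeq$ becomes a translation-invariant relation on the intervals of $\mathbb R$. We use only (I1)–(I4), which are preserved under reflection of $\mathbb R$. A *neighborhood* of a point is an interval that contains the point in its interior.

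**Case 1: for some interval $U$, some point has no neighborhood $N\prec U$.**

The set $Z$ of these points is closed, nonempty, and disjoint from the interior of $U$. So there are $z\in Z$ and $c>0$ such that $(z-c,z)$ or $(z,z+c)$ is disjoint from $Z$. Assume the former.

Let $J\subset(z-c,z)$ be an interval and $N$ a neighborhood of $z$. By compactness, $J$ can be cut into finitely many pieces $\prec U$, say $k$ of them. By openness, they are all $\prec U'$ for some $U'\Subset U$.

For small $|t|$ we have $U'\Subset U+t$. Every neighborhood of $z+t$ is $\succeq U+t$, and so by (I2) every such neighborhood is $\succ U'$. Therefore $N$ can be cut into $k$ pieces $\succ U'$. By (I3) and (I4), $N\succ J$.

By translation invariance, every neighborhood of any point $t$ is $\succ$ every interval in $(t-c,t)$. Chaining small neighborhoods and using (I3), we get $I\succ J$ whenever $J$ has length less than $c$ and $\max J<\min I$.

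Finally, let $\max I>\max J$. Cut $J$ into pieces shorter than $c$. Choose a subinterval of $I$ strictly to the right of $J$, and cut it into equally many pieces. Then (I4) gives $I\succ J$. This is the case $p=\infty$. If instead $(z,z+c)$ is disjoint from $Z$, the reflected argument gives $p=-\infty$.

**Case 2: for every interval $U$, every point has a neighborhood $N\prec U$.**

By compactness, all sufficiently short subintervals of a given interval $I$ are $\prec U$. So the largest number $n_U(I)$ of non-overlapping subintervals of $I$ that are $\succeq U$ is finite.

*Step 1: $\succeq$ is transitive.* Let $I\succeq J\succeq U$ and $I'\Supset I$. Cut $I'$ into $I_1,I_2,I_3$ with $I_2\Supset I$. Choose disjoint neighborhoods $J_1\prec I_1$ and $J_3\prec I_3$ of the left and right endpoints of $J$. Let $J_2\Subset J$ be the interval between them. By (I2) and (I4),
$$I'\succ J_1\cup J_2\cup J_3\succ U'\qquad\text{for all }U'\Subset U.$$
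Now (I3) and closedness give $I\succeq U$.

*Step 2: $J\subsetneq I$ implies $I\succ J$.* By monotonicity and reflection, we may assume $I=J\cup V$ with $V$ adjacent to $J$ on the right. Fix an interval $W\prec V$. We cut pieces off $J$ from right to left.

Let $[s,t]$ be the remaining part of $J$, and let $X\succ W$ be the previous piece, initially $X=V$. If $[s,t]\prec X$, take $[s,t]$ as the last piece. Otherwise, the sets
$$\{u\in[s,t):[u,t]\succ W\}\quad\text{and}\quad\{u\in[s,t):[u,t]\prec X\}$$
are nonempty, relatively open, and cover $[s,t)$. So they share a point $u>s$, and we take $[u,t]$ as the next piece.

The process stops because $n_W(J)$ is finite. It cuts $J$ into pieces $J_1\prec\dots\prec J_k\prec V$. Choose $J_0\prec J_1$ adjacent to $J$ on the left. Comparing $J_1,\dots,J_k,V$ with $J_0,\dots,J_k$ by (I4) gives $I\succ J_0\cup J$, and so $I\succ J$.

It follows that (I4) also holds with $\succeq$ in place of $\succ$ throughout. For $k=2$, extend $I_1$ slightly to the left and $I_2$ slightly to the right, apply (I4), and pass to the limit. The general case follows by induction.

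*Step 3: an additive representation.* For adjacent intervals $I$ and $J$,
$$0\le n_U(I\cup J)-n_U(I)-n_U(J)\le1.\tag{1}$$
Given $J$, repeatedly cut off the shortest initial subinterval that is $\succeq U$, as long as there is one. By openness, none of these is $\succ U$. This cuts $J$ into at most $n_U(J)+1$ pieces, all $\preceq U$.

If $n_U(I)\ge n_U(J)+2$, then a proper subinterval of $I$ can be cut into equally many pieces $\succeq U$. Then $I\succ J$ by Step 2. Thus
$$J\succeq I\quad\Longrightarrow\quad n_U(I)\le n_U(J)+1.\tag{2}$$

Cut $[0,1]$ into $k$ pieces and let $U_k$ be a least one, so that $n_{U_k}([0,1])\ge k$. Any interval can be cut into finitely many pieces that are $\prec$ any other given interval. By (1) and (2), the ratios $n_{U_k}(I)/n_{U_k}([0,1])$ therefore eventually lie in a compact subset of $(0,\infty)$ depending on $I$. Let $\psi(I)$ be their limit along a fixed free ultrafilter.

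The function $\psi$ is positive. It is additive on adjacent intervals by (1), and $J\succeq I$ implies $\psi(J)\ge\psi(I)$ by (2). If $J\succ I$, then $J'\succ I$ for some $J'\Subset J$, so $\psi(J)>\psi(I)$. Hence $\psi$ represents $\succeq$.

Every positive additive representation $\psi'$ satisfies $n_U(I)\le\psi'(I)/\psi'(U)\le n_U(I)+1$. Taking $U=U_k$ shows that $\psi'$ is a constant multiple of $\psi$.

*Step 4: the exponent.* By translation invariance and this uniqueness, $\psi(I+t)=\lambda(t)\psi(I)$ for a positive function $\lambda$ with $\lambda(s+t)=\lambda(s)\lambda(t)$. It is bounded on $[0,1]$, because $\psi([t,t+1])\le\psi([0,2])$ there. So $\lambda(t)=e^{pt}$ for some real $p$.

For $s,t>0$, the function $g(t)=\psi([0,t])$ satisfies
$$g(s+t)=g(s)+e^{ps}g(t)=g(t)+e^{pt}g(s).$$
If $p\ne0$, then $g(t)$ is a positive multiple of $(e^{pt}-1)/p$. If $p=0$, then $g$ is positive and additive, hence linear. In both cases, $\psi([\log\alpha,\log\alpha'])$ is a fixed positive multiple of $\varphi_p(\alpha')-\varphi_p(\alpha)$. ∎

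## C Optimality of Admissible Trees

*Proof of Proposition 4.5.* We use induction on the number of vertices. The case of one vertex is trivial.

Call a graph *generic* if its weights are distinct and, for finite $p$, distinct trees have distinct scores. It suffices to show that the unique optimal tree $S$ of a generic semicomplete graph $H$ is admissible. Indeed, let $T$ be admissible in any semicomplete graph of the same size. There are generic strict $T$-improvements arbitrarily close to it. In each of them only $T$ is admissible, so $T$ is optimal there. Hence $T$ is optimal in the original graph. For finite $p$ this follows by continuity. For infinite $p$, the order of the perturbed weights is a tiebreaker.

By (A2), it is enough to show that $S$ is admissible in some graph $H^+$ obtained by adding edges to $H$. In any such graph, (A3) and the induction hypothesis give:

> (†) An admissible tree is at least as good as every tree with which it shares an edge.

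For infinite $p$ we keep all weights distinct, so that this comparison is unambiguous.

**Case $p=\infty$.** Form $H^+$ by adding an edge for every ordered pair of distinct vertices, with weights below those of $H$. The greedy procedure completes a tree before it reaches these edges, so $S$ remains optimal.

Let $U$ be admissible in $H^+$, and let $f'=(v',v)\in S$ be the heaviest edge. By (†), it suffices to show $f'\in U$. Suppose not. By exchange-optimality, $v$ is not the root of $U$, and $v'$ is a descendant of $v$. Let $e=(z,v)$ and $e'$ be the edges of $U$ into $v$ and $v'$. There is an edge $f=(z,v')$, and $w(f)<w(e')$ by exchange-optimality. Lemma B.1(3) gives $[w(f),w(e')]\succeq[w(e),w(f')]$. This contradicts Proposition 4.4, since $w(f')>w(e')$.

**Case $p=-\infty$.** Let $r$ be the root of $S$ and $\mu$ the smallest weight in $S$. Call an edge of $H$ *light* if its weight is below $\mu$. Form $H^+$ by adding an edge $\ell_v=(r,v)$ for each $v\ne r$. Choose the new weights below $\mu$, above those of all light edges, and decreasing along the paths of $S$. The tree $S$ remains optimal.

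Suppose $U\neq S$ is admissible in $H^+$. By (†), $U$ is disjoint from $S$. Since $S$ beats $U$, some edge of $U$ has weight below $\mu$.

The tree $U$ contains no light edge. To see this, suppose $e\in U$ is light and has head $v$. If $r$ is not a descendant of $v$ in $U$, then $U-e+\ell_v$ is a tree. Otherwise the root $r'$ of $U$ differs from $r$, and $U-e+\ell_{r'}$ is a tree. Both contradict exchange-optimality.

So $U$ contains some $\ell_v$. Let $f'=(v',v)$ be the edge of $S$ into $v$. It is heavier than $\ell_v$, so $v'$ is a descendant of $v$ in $U$. In particular, $v'\ne r$. The edge $e'$ of $U$ into $v'$ is heavier than $\ell_{v'}$ by exchange-optimality. Lemma B.1(3) gives
$$[w(\ell_{v'}),w(e')]\succeq[w(\ell_v),w(f')].$$
This contradicts Proposition 4.4, since $w(\ell_v)<w(\ell_{v'})$.

**Case $p$ finite.** Write $\varphi(e)=\varphi_p(w(e))$. Let $U_0$ be admissible in $H$. By (†), we are done if $U_0$ shares an edge with $S$. Both trees are exchange-optimal.

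If the top edges of $H$ contain no cycle, they form a tree whose root has no incoming edge, and this tree is $S$. Every leaf of $U_0$ is entered by its top edge, so the two trees share an edge. If the top edges contain a cycle of length at least three, the trees share an edge by Lemma B.1(2). So we may assume that there are top edges $g=(a,b)$ and $h=(b,a)$, with $w(g)>w(h)$.

For each edge $e=(z,b)$ with $z\ne a$, put
$$\sigma(e)=\varphi(e)+\varphi(h)-\varphi(g)<\varphi(h).$$
Let $\mu$ be the smallest weight in $H$. A forest $W$ of $H$ with two roots extends to a tree by an edge between its roots. Hence
$$s(W)+\varphi_p(\mu)\le s(S).\tag{3}$$

Choose $\varepsilon>0$ smaller than the lead of $S$ over every other tree of $H$, smaller than $\varphi_p(\mu)-L_p$, and smaller than every $\varphi(h)-\sigma(e)$. We form $H^+$ by adding *twins* $e^*=(z,a)$ of certain edges $e=(z,b)$. The score of each twin will lie in $(L_p,\varphi(h))$, so it corresponds to a positive weight and $g,h$ remain top edges. Let $U$ be admissible in $H^+$. Each of $S$ and $U$ contains exactly one of $g$ and $h$.

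*Subcase $g\in S$.* For every $e=(z,b)$ with $z\neq a$, add a twin with $\varphi(e^*)=\max\{\sigma(e),L_p\}+\varepsilon$.

Suppose $h\in U$. Then $b$ is not the root, since otherwise $h$ could be exchanged for $g$. So $U$ contains some $e=(z,b)$ with $z\neq a$. Lemma B.1(3) and Proposition 4.4 give $\varphi(h)-\varphi(e^*)\ge\varphi(g)-\varphi(e)$. This says $\varphi(e^*)\le\sigma(e)$, which is false. Hence $g\in U$, and $s(U)\ge s(S)$ by (†).

The tree $U$ contains at most one twin, since all twins have head $a$. Suppose it contains $e^*$. If $\sigma(e)\ge L_p$, then $U-e^*-g+e+h$ is a tree of $H$ other than $S$ with score $s(U)-\varepsilon\geq s(S)-\varepsilon$. This contradicts the choice of $\varepsilon$. If $\sigma(e)<L_p$, then (3) applied to $U-e^*$ gives
$$s(U)\le s(S)-\varphi_p(\mu)+L_p+\varepsilon<s(S),$$
again a contradiction. So $U$ is a tree of $H$, and $U=S$.

*Subcase $h\in S$.* By exchange-optimality, $b$ is not the root of $S$. So $S$ contains some $e=(z,b)$ with $z\ne a$. Applying (3) to $S-e-h+g$ gives $\sigma(e)\ge\varphi_p(\mu)$. Add only the twin of this edge, with $\varphi(e^*)=\sigma(e)-\varepsilon$. The tree $S^*=S-e-h+e^*+g$ has score $s(S)-\varepsilon$.

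Suppose $e^*\in U$. Then $h\notin U$, so $g\in U$. Lemma B.1(3) and Proposition 4.4 give $\varphi(g)-\varphi(e)\ge\varphi(h)-\varphi(e^*)$. This says $\varphi(e^*)\ge\sigma(e)$, which is false.

So $U$ is a tree of $H$. It shares $h$ with $S$ or $g$ with $S^*$, and therefore $s(U)\ge s(S)-\varepsilon$ by (†). The choice of $\varepsilon$ forces $U=S$. ∎
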